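# The Optimal Budget for Finding a Crowd's Majority on Arbitrarily Many Tasks When Users' Rules Have Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many paid answers it takes to find a population's majority opinion on $K$ binary tasks. Users are drawn at random from one population and can be asked several tasks adaptively. Each answers according to her own unknown deterministic rule, taken from a known class of VC dimension at most $r$. Suppose every vote share is at least $d\le 1/4$ away from one half. We prove that the budget needed for an expected error fraction of at most a fixed $\varepsilon<1/4$ is
$$\Theta\!\left(\frac{r\,\min\{r,\ \ln(1/d)\}}{d^2}\right)$$
in the worst case over $K$ and the class. Allocation rules that treat tasks separately need order $K/d^2$. We also determine the minimax squared error of the vote shares, up to absolute constants, for every $r$ and every budget $B\ge r$. A central step shows that $O(r^2)$ questions in expectation give an unbiased estimate of all $K$ answers of one user, with bounded average variance, and that $r^2$ is optimal. The bounds count answers, not running time.

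**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Intelligent Agents

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing, Budget Allocation, VC Dimension, Minimax Bounds

## 1. INTRODUCTION

A project that labels data with a crowd rarely trusts one answer. It puts each task to several users and reports the consensus, so repetition sets its price. Tran-Thanh, Venanzi, Rogers and Jennings [19] studied this price in a model that makes no assumption about which users are reliable. Every user has her own way of responding, and the correct label is the one that the population favours. If all vote shares are at least $d$ away from one half, their CrowdBudget algorithm labels $K$ equally priced tasks to any fixed accuracy with $O(K/d^2)$ answers. They suggested that a system able to direct tasks to particular users could exploit user profiles and manage with few answers, and they left this open.

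There is reason to expect large savings. Volunteers who sort galaxies may disagree because each draws the boundary between spiral and elliptical in a different place. Raters of online comments may disagree because they weigh the same few features differently. Such a crowd is divided, but each member is simple, and a few of her answers say much about the rest.

The consensus does not inherit this simplicity. A majority of linear rules need not be linear, and no user need be close to it. Hence we cannot just fit one rule from the class to the pooled answers. We could learn each user's rule separately, but this costs order $r/d$ answers for each of order $1/d^2$ users, where $r$ is the VC dimension of the class. The obvious lower bound, from $r$ unrelated tasks, is $r/d^2$.

We find the optimal budget, and it is neither of these. For deterministic users from a known class, and unit prices, our contributions are as follows:

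- We give an algorithm, CrowdBallot, that reaches any fixed accuracy with $O(r\min\{r,\ln(1/d)\}/d^2)$ answers, however many tasks there are. It needs no knowledge of the population or of $d$.
- We construct classes on which every adaptive strategy needs this many answers. In particular, the natural guess $r/d^2$ is false.
- We prove two results about questioning a single user. There is an active learner whose expected errors, summed over all time, total $O(r)$. Also, an unbiased estimate of her whole answer vector with bounded average variance costs $\Theta(r^2)$ questions in the worst case.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 presents the algorithm and the theorems. Section 5 compares it with benchmarks and describes the hard crowds. Section 6 concludes, and the appendix contains the proofs.

## 2. RELATED WORK

Karger *et al.* [13] reduce the number of answers per task by estimating the reliability of users. The adaptive version of the problem in [19] is the thresholding bandit, for which near-optimal algorithms are known [14, 18, 15]. All of these methods pay for each task separately, so their budgets grow linearly with $K$. Ertekin *et al.* [6] also aim at the crowd's majority, and approximate it by consulting selected members on each task.

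Awasthi *et al.* [1] and Heinecke and Reyzin [12] obtain budgets that depend on a VC dimension instead of $K$. They assume that the *truth* lies in the class, and that some users are perfect or that users are noisy copies of the truth. In our setting the *users* lie in the class and the truth need not.

Split questionnaires [3] and their recent relatives [5, 4] are closest in aim. They estimate means by observing subsets of coordinates, and choose the subsets from a covariance matrix. They do not provide bounds in terms of a hypothesis class. We know of no earlier matching bounds for our problem.

Several of our tools have precedents. Telescoping over accuracies is multilevel Monte Carlo [7], and the random truncation in Lemma 7(a) is that of Rhee and Glynn [17]. Counting shattered sets goes back to Pajor [16]. Hanneke [10] used the mass of shattered sets to guide active learning, and Goel *et al.* [8] used it to decide when to abstain. Active learners were known to reach error $o(1/j)$ after $j$ questions for each fixed target [2, 10]. Our Lemma 6 bounds the sum of the errors, uniformly over targets. Our rule of waiting for a second counterexample is a form of inverse sampling [9]. The lower bound ends with Assouad's method [20].

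## 3. MODEL DESCRIPTION

There are $K$ binary tasks. We identify a user with her vector of answers $y\in\{0,1\}^K$. All users belong to a known class $H\subseteq\{0,1\}^K$. A set $S$ of tasks is *shattered* by $V\subseteq H$ if the members of $V$ show all $2^{|S|}$ answer patterns on $S$. We assume that $H$ has VC dimension at most $r\ge1$, meaning that it shatters no set of more than $r$ tasks. For example, linear rules on $r-1$ task features qualify, as does any list of at most $2^r$ profiles.

A *crowd* is an unknown distribution $P$ on $H$. Its vote shares are $\mu=\mathbb E_P[y]$. As in [19], the ground truth is $t_k=\mathbf 1\{\mu_k>1/2\}$, and $d_{\min}=\min_k|\mu_k-1/2|$. We specialise the model of [19] in two respects: users are deterministic, and all tasks share one population.

A *strategy* recruits independent users from $P$. At each step it chooses a new or earlier user and a task, and pays one unit for her answer. Its choices may be random and may depend on everything seen so far. It may never spend more than $B$. It returns an estimate $\hat\mu$, or labels for the tasks, and $\Delta(B)$ denotes the number of wrong labels. If prices lie in $[c_{\min},c_{\max}]$, our upper bounds hold with $\lfloor B/c_{\max}\rfloor$ in place of $B$, and our lower bounds with $\lfloor B/c_{\min}\rfloor$.

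An *interview* is a randomised procedure that questions one user and returns a vector in $\mathbb R^K$. We write
$$\|v\|^2=\frac1K\sum_k v_k^2,\qquad \psi(r,B)=\min\{r,\ \ln(eB/r)\}.$$

## 4. BUDGET-LIMITED INTERVIEWS

Section 4.1 describes the algorithm and Section 4.2 states its guarantees.

### 4.1 The CrowdBallot Algorithm

CrowdBallot turns a short interview with each user into an estimate of her entire ballot, and averages these estimates.

**The potential.** For $V\subseteq H$ and $\lambda\ge r$, let
$$Z_\lambda(V)=\sum_{S\text{ shattered by }V}(\lambda/K)^{|S|},$$
with $Z_\lambda(\emptyset)=0$. Let $V_{k,b}=\{h\in V:h_k=b\}$. Task $k$ is *$(\lambda,\eta)$-open* if
$$Z_\lambda(V_{k,0})+Z_\lambda(V_{k,1})>(1+\eta)Z_\lambda(V).$$
The *$\lambda$-guess* for $k$ is the bit $b$ with the larger $Z_\lambda(V_{k,b})$, with ties going to 0. To *record* an answer is to replace $V$ by $V_{k,y_k}$.

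**Learn.** Start with $V=H$. The *tier* of a task is the least $i\ge1$ for which it is not $(2r4^i,1/2)$-open. The current prediction uses the $2r4^i$-guess on tier $i$. In each step, draw $i$ with probability $2^{-i}$. If tier $i$ is nonempty, ask a uniformly random task from it and record the answer. Let $h_j$ be the prediction after $j$ steps.

**Rough$(T)$.** Run Learn and return $h_J$, where $J$ is uniform on $\{0,\dots,T-1\}$.

**Thin$(\tau,T,F)$.** Here $1\le\tau<T$ are integers and $F$ is an interview. Let $X_j=h_j$ for $j<T$, and let $X_T$ be the output of an independent run of $F$ on the same user. Draw $\xi$ uniformly from $[0,1]$ and return
$$X_\tau+\sum_{j=\tau+1}^{T}\frac j\tau\,\mathbf 1\{\xi\le\tau/j\}\,(X_j-X_{j-1}).$$
Only $X_\tau$ and the terms whose indicator is 1 are computed.

**Ballot$(\tau)$.** Let $R=256r$. Return Thin$(\tau,R^4\tau,\text{Exact}(R^4\tau))$, with Exact given by Algorithm 1.

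Exact uses $\eta=R^{-2}$ and $\lambda=r/\eta^2$. It calls a task *balanced* if the task is not open and both $Z_\lambda(V_{k,0})$ and $Z_\lambda(V_{k,1})$ are at least $2\eta Z_\lambda(V)$.

> **Algorithm 1: Exact$(T)$**
>
> 1. Set $V=H$, $j=0$ and $m_0=T$.
> 2. While a balanced task exists, ask the first one and record the answer.
> 3. Let $U_j$ be the set of open tasks. Let $X_j$ equal the $\lambda$-guess outside $U_j$, and the unknown $y$ on $U_j$.
> 4. Ask independent uniform tasks without recording them. A *counterexample* is an answer outside $U_j$ that contradicts the guess. If none occurs within $m_j$ questions, go to line 6.
> 5. Otherwise continue until a second counterexample occurs, say at question $n_j+1$. Set $m_{j+1}=\max\{m_j,n_j\}$. Record the first counterexample, increase $j$, and go to line 2.
> 6. Return $X_0+\sum_{i=1}^{j}(m_i/T)(X_i-X_{i-1})$. In term $i$, counting $X_0$ as term 0, fill in the unknown part of each vector by an independent call of Ballot$(\lceil m_i/R\rceil)$. The call uses the same user and the restriction of $H$ to the corresponding open set. An empty set needs no call.

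Line 4 abandons the search early when counterexamples are rare. The second counterexample in line 5 supplies the weight that corrects for this.

> **Algorithm 2: CrowdBallot**
>
> 1. Use the interview Ballot$(r)$ if $r\le\ln(eB/r)$, and Thin$(r,B,\text{Rough}(B))$ otherwise. Set $c=256\,r\,\psi(r,B)$.
> 2. For $i=1,2,\dots$, let $N_i=\lfloor B/(2^{i+2}c)\rfloor$ and do the following.
>    - If $N_i=0$, set every $\hat\mu_k=1/2$ and go to line 3.
>    - Interview $N_i$ new users, aborting before the attempt spends more than $2^{-i}B$.
>    - If the attempt finishes, let $\hat\mu$ be the average output and go to line 3.
> 3. Label task $k$ with $\mathbf 1\{\hat\mu_k>1/2\}$.

The attempts together spend at most $B$.

### 4.2 Performance Analysis

Throughout, $C$ and $c_0$ are positive absolute constants.

**THEOREM 1 (MAIN RESULT 1).** *For every $K$, every class of VC dimension at most $r$, every crowd on that class and every integer $B\ge r$, CrowdBallot satisfies*
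$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{C\,r\,\psi(r,B)}{B}.$$
*If $d_{\min}>0$, then also*
$$\mathbb E[\Delta(B)]\le K\cdot\frac{C\,r\,\psi(r,B)}{B\,d_{\min}^2}.$$

Thus the error per task does not depend on $K$, even when most tasks are never asked. The factor $\psi$ cannot be removed.

**THEOREM 2 (MAIN RESULT 2).** *For every $r\ge1$ and $0<d\le1/4$, there is a class of VC dimension at most $r$, on some number $K\le r/d$ of tasks, with the following property. Every strategy with*
$$B\le c_0\,\frac{r\min\{r,\ln(1/d)\}}{d^2}$$
*has $\mathbb E[\Delta(B)]\ge K/4$ on some crowd with $d_{\min}\ge d$.*

The two theorems match.

**COROLLARY 3.** *Take the worst case over $K$ and over classes of VC dimension at most $r$.*

*(a) For all integers $B\ge r\ge1$, the minimax value of $\mathbb E\|\hat\mu-\mu\|^2$ is $\Theta(r\psi(r,B)/B)$, with absolute constants.*

*(b) Fix $0<\varepsilon<1/4$. For $0<d\le1/4$, the least budget that guarantees $\mathbb E[\Delta(B)]\le\varepsilon K$ on all crowds with $d_{\min}\ge d$ is $\Theta(r\min\{r,\ln(1/d)\}/d^2)$. The constants depend only on $\varepsilon$.*

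The last result concerns a single user.

**THEOREM 4 (MAIN RESULT 3).** *For every class $H$ of VC dimension at most $r$ and every $y\in H$, Ballot$(r)$ asks at most $256r^2$ questions in expectation. Its output $Y$ satisfies $\mathbb EY=y$ and $\mathbb E\|Y-y\|^2\le256$.*

*Conversely, suppose that every such class has an unbiased interview with expected cost at most $c$ and $\mathbb E\|Y-y\|^2\le v$ for all $y\in H$. Then $c(1+v)=\Omega(r^2)$.*

## 5. ANALYTICAL EVALUATION

We report no experiments. Instead we compare worst-case guarantees and describe the crowds behind Theorem 2.

### 5.1 Benchmarks

The table gives the order of the budget for a fixed error fraction. The middle rows follow by combining known tools. Both use the predictor of [11], whose expected error after $j$ random questions is $O(r/j)$.

| Method | Budget |
|---|---|
| CrowdBudget [19] | $K/d^2$ |
| Learn each user, then average | $r/d^3$ |
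| Multilevel averaging [7] of learned users | $r\ln^2(1/d)/d^2$ |
| CrowdBallot (optimal) | $r\min\{r,\ln(1/d)\}/d^2$ |

### 5.2 A Hard Crowd

Fix a large integer $L$. Let $q=2^L$, $K_0=q^{10}$, $s=21$, and $q_\ell=2^\ell q\le q^2$ for $\ell=1,\dots,L$. In each *layer* $\ell$, attach to the $K_0$ tasks distinct points $x_{\ell k}\in\mathbb F_{q_\ell}^{\,s}$, chosen as in Lemma 9. A *pattern* of layer $\ell$ has the form
$$z_\ell(k)=\mathbf 1\{\langle a,x_{\ell k}\rangle=b\}.$$
Layer 0 has just the two constant patterns. A user holds one pattern from each layer and answers $y_k=\max_{0\le\ell\le L}z_\ell(k)$. Let $H_0$ be the resulting class.

Let $Q_\ell$ be the law of $z_\ell$ when $(a,b)$ is uniform. Under $Q_\ell$, the bits $z_\ell(k)$ are pairwise independent with mean $\alpha_\ell=1/q_\ell$. Let $Q_0$ give the all-ones pattern probability $w$, where $(1-w)\prod_{\ell\ge1}(1-\alpha_\ell)=1/2$. Under the product measure $Q$, every task is tied.

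Define
$$\varphi_{\ell k}=\frac{z_\ell(k)-\alpha_\ell}{\alpha_\ell(1-\alpha_\ell)}.$$
For $\sigma\in\{\pm1\}^{K_0}$ and $\theta=4d/L$, the crowd $P_\sigma$ keeps the layers independent and gives each layer $\ell\ge1$ the density
$$1+\theta\sum_k\sigma_k\varphi_{\ell k}\tag{1}$$
with respect to $Q_\ell$.

Each layer then supplies about a $1/L$ share of every task's margin. Using layer $\ell$ takes about $q_\ell$ questions to one user, and those questions reveal little about the higher layers. A strategy must therefore divide its budget among the layers.

## 6. CONCLUSIONS AND FUTURE WORK

When users follow rules from a known class of bounded VC dimension, the cost of finding their majority to a fixed accuracy does not grow with the number of tasks. We determined this cost up to constant factors in the worst case.

Several questions remain. We have not determined the dependence on $\varepsilon$ in Corollary 3(b), or on prices whose ratio is unbounded. Our constants are large, and computing $Z_\lambda$ involves sets of up to $r$ tasks, so we make no claim of computational efficiency. Finally, the theorems do not cover noisy users or an unknown class.

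## APPENDIX: PROOFS

In Lemmas 6 to 8, the user $y\in H$ is fixed. Recording answers never removes $y$ from $V$.

**LEMMA 5.** *The function $Z_\lambda$ is monotone under inclusion. If $V\neq\emptyset$, then $1\le Z_\lambda(V)\le(e\lambda/r)^r$, and at most a fraction $r/(\eta\lambda)$ of the tasks are $(\lambda,\eta)$-open.*

*Proof.* Monotonicity is clear, and the empty set contributes 1. Since $\lambda\ge r$,
$$Z_\lambda(V)\le\sum_{j\le r}\frac{\lambda^j}{j!}\le(\lambda/r)^re^r.$$
Let $D_k$ be the sum of $(\lambda/K)^{|S|}$ over the sets $S\not\ni k$ for which $V$ shatters $S\cup\{k\}$. A set shattered by $V_{k,0}$ or $V_{k,1}$ omits $k$ and is shattered by $V$. If both shatter it, it is also counted in $D_k$. Hence
$$Z_\lambda(V_{k,0})+Z_\lambda(V_{k,1})\le Z_\lambda(V)+D_k.$$
Moreover,
$$\frac\lambda K\sum_kD_k=\sum_{S\text{ shattered by }V}|S|(\lambda/K)^{|S|}\le rZ_\lambda(V).$$
An open task has $D_k>\eta Z_\lambda(V)$, so Markov's inequality gives the claim. □

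**LEMMA 6.** *Learn satisfies $\sum_{j\ge0}\mathbb E\|h_j-y\|^2\le88r$.*

*Proof.* By Lemma 5, at most a fraction $4^{-i}$ of the tasks are $(2r4^i,1/2)$-open. So every task has a tier, and tier $i$ contains at most a fraction $4^{1-i}$ of the tasks.

Call a step a *tier-$i$ mistake* if it asks a task of tier $i$ on which the prediction is wrong. Such a step multiplies $Z_{2r4^i}(V)$ by at most $3/4$. No step increases this quantity. The number of tier-$i$ mistakes is therefore at most
$$\frac{r\ln(2e4^i)}{\ln(4/3)}\le11ri.$$

Let $e_{j,i}$ be the fraction of all tasks that, after $j$ steps, lie in tier $i$ and are mispredicted. The next step is a tier-$i$ mistake with conditional probability at least $2^{-i}4^{i-1}e_{j,i}$. Thus $\sum_j\mathbb Ee_{j,i}\le44ri2^{-i}$. Summing over $i$ gives $88r$. □

**LEMMA 7.** *(a) Fix vectors $X_0,\dots,X_n$ and numbers $1=w_0\le\dots\le w_n$. Let $I_0\ge\dots\ge I_n$ be indicators with $\mathbb EI_j=1/w_j$. Then $Y=X_0+\sum_{j\ge1}w_jI_j(X_j-X_{j-1})$ has mean $X_n$, and*
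$$\mathbb E\|Y-X_n\|^2=\sum_{j\ge1}(w_j-w_{j-1})\|X_n-X_{j-1}\|^2.$$

*(b) Let $F$ have expected cost at most $c_F$ and $\mathbb E\|F-y\|^2\le v_F$. The output $Y$ of Thin$(\tau,T,F)$ has the same mean as $F$, and*
$$\mathbb E\|Y-y\|^2\le\frac{176r+2Tv_F}{\tau},\qquad \mathbb E[\mathrm{cost}]\le\tau\Big(1+\ln\frac T\tau+\frac{c_F}T\Big).$$

*Proof.* (a) The variables $A_j=w_jI_j$ have mean 1 and satisfy $\mathbb EA_iA_j=w_{\min(i,j)}$. Their increments are therefore orthogonal, with second moments $w_j-w_{j-1}$. Summation by parts gives
$$Y-X_n=\sum_{j\ge1}(A_j-A_{j-1})(X_n-X_{j-1}),$$
and both claims follow.

(b) Condition on all the vectors $X_j$. By (a), $Y$ has conditional mean $F$, and
$$\mathbb E\|Y-y\|^2\le v_F+\frac1\tau\sum_{j=\tau}^{T-1}\mathbb E\|F-h_j\|^2.$$
Now use $\|F-h_j\|^2\le2\|F-y\|^2+2\|h_j-y\|^2$ and Lemma 6. For the cost, step $j$ of Learn, for $\tau<j<T$, is run with probability $\tau/j$, and $F$ is run with probability $\tau/T$. □

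**LEMMA 8.** *For every integer $\tau\ge1$, Ballot$(\tau)$ has mean $y$, expected cost at most $R\tau$, and $\mathbb E\|Y-y\|^2\le R/\tau$.*

*Proof.* We use induction on the number of tasks. By Lemma 5, $|U_j|\le\eta K<K$, so the claim applies to all recursive calls. For $K=1$ there are none. We first analyse Exact$(T)$ with $T=R^4\tau$.

*Progress.* Either answer to a balanced task multiplies $Z_\lambda(V)$ by at most $1-\eta$. Hence line 2 asks at most $\eta^{-1}r\ln(e/\eta^2)\le R^4\le T$ questions over the whole run.

After line 2 no task is balanced, so recording a counterexample multiplies $Z_\lambda(V)$ by less than $2\eta$. The number of recorded counterexamples is thus at most
$$\frac{r\ln(e/\eta^2)}{\ln(1/(2\eta))}\le3r.$$

*An ideal run.* Let $p_j=\|X_j-y\|^2$. This is the probability that a question in round $j$ gives a counterexample. Consider a run that never abandons the search, and that ends at the first round $J$ with $p_J=0$. Then $J\le3r$ and $X_J=y$. Couple the real run to this one, and let $I_j$ indicate that the real run reaches round $j$. In round $J$ it necessarily goes to line 6.

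The chance that the first two counterexamples occur at positions $i$ and $n+1$ is $p_j^2(1-p_j)^{n-1}$, for each $1\le i\le n$. The positions are independent of which tasks the counterexamples are. Let $\mathcal G$ be generated by the recorded counterexamples and the numbers $n_j$ of the ideal run. It determines $J$ and all $X_j$ and $m_j$.

Given $\mathcal G$, the first positions in different rounds are independent, and uniform on $\{1,\dots,n_j\}$. Round $j<J$ is therefore passed with conditional probability $\min\{1,m_j/n_j\}=m_j/m_{j+1}$. These ratios telescope:
$$\mathbb E[I_j\mid\mathcal G]=T/m_j\qquad(j\le J).$$
In particular,
$$\mathbb E\sum_{j\le J}I_jm_j\le4rT.\tag{2}$$

*Mean and variance.* First suppose that line 6 uses the true vectors $X_j$. Apply Lemma 7(a) given $\mathcal G$, with $w_j=m_j/T$. The output has mean $y$, and its mean squared error is
$$\frac1T\,\mathbb E\sum_{j<J}(m_{j+1}-m_j)p_j\le\frac1T\,\mathbb E\sum_{j<J}n_jp_j\le\frac{6r}T.$$
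The last step holds because $n_j$ has mean at most $2/p_j$ given the earlier rounds.

The recursive calls add errors that are conditionally independent and have mean zero. A call in term $i$ has mean squared error at most $R^2/m_i$ on its own task set, and hence at most $\eta R^2/m_i=1/m_i$ in our norm. Each term makes at most two calls. By (2), they add at most
$$\mathbb E\sum_iI_i\Big(\frac{m_i}T\Big)^2\frac2{m_i}\le\frac{8r}T.$$
So Exact$(T)$ is unbiased, and we may take $v_F=14r/T$.

*Cost.* In round $j$, line 4 asks at most $m_j$ questions. Line 5 is entered with probability at most $p_jm_j$, and then asks $1/p_j$ further questions on average. Each recursive call of term $j$ has expected cost at most $R\lceil m_j/R\rceil\le2m_j$. So round $j$ accounts for at most $6m_j$ questions in expectation. By (2) and the bound for line 2, we may take $c_F=25rT$.

Lemma 7(b) now shows that Ballot$(\tau)$ is unbiased, with mean squared error at most $204r/\tau\le R/\tau$. Its expected cost is at most $\tau(1+4\ln R+25r)\le R\tau$. □

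**Proof of Theorem 1.** If $B=r$, then $N_1=0$ and the first bound is trivial, so let $B>r$. By Lemma 6, Rough$(B)$ has mean squared error at most $88r/B$, and it costs at most $B$. Lemmas 7 and 8 show that either interview of Algorithm 2 satisfies, for every $y\in H$,
$$\mathbb E[\mathrm{cost}]\le c,\qquad\mathbb E\|Y-y\|^2\le352,\qquad\|\mathbb EY-y\|^2\le88r/B.$$
For a random user, it follows that $\mathbb E\|Y\|^2\le706$ and $\|\mathbb EY-\mu\|^2\le88r/B$. The average of $N$ complete interviews thus has mean squared error at most $706/N+88r/B$. Restricting to the event that the attempt finishes can only reduce this expectation.

By Markov's inequality, an attempt aborts with probability at most $1/4$. Attempts are independent, so attempt $i$ is reached with probability at most $4^{1-i}$. Given that it is reached, it contributes $O(2^ic/B)$ to the error. This also holds when $N_i=0$, since then $1<2^{i+2}c/B$. Summing over $i$ gives $O(c/B)$.

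Finally, a wrong label on task $k$ implies $|\hat\mu_k-\mu_k|\ge d_{\min}$. This gives the second bound. □

We now turn to the construction of Section 5.2.

**LEMMA 9.** *There are absolute constants $C_1$ and $L_0\ge5$ such that, for $L\ge L_0$, the points can be chosen distinct within each layer and so that $H_0$ has VC dimension less than $C_1L$.*

*Proof.* Choose all points independently and uniformly. Some layer has a repeated point with probability at most $LK_0^2/q^{21}=L/q$.

Let $m=C_1L$, and list any set of $m$ tasks in increasing order. Call a pair $(\ell,k)$ *special* if $x_{\ell k}$ lies in the affine span of at most $s$ earlier points of this set in layer $\ell$. Given the earlier points, this has probability at most $m^s/q$, which is at most $q^{-1/2}$ for large $L$. The probability that some $m$-set has $22m$ or more special pairs is therefore at most
$$K_0^m(mL)^{22m}q^{-11m}=\big((mL)^{22}/q\big)^m.$$
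For fixed $C_1$, both failure probabilities tend to zero as $L$ grows. Fix points for which neither failure occurs.

Take any $m$-set, and let $S_\ell$ be its special tasks in layer $\ell$. A hyperplane contains at most $s$ of its non-special points, because any $s+1$ points of a hyperplane are affinely dependent. The intersection of a hyperplane with $S_\ell$ is determined by at most $s$ points that span it. So there are at most $(|S_\ell|+1)^s$ such intersections.

Apart from the all-ones vector, a member of $H_0$ restricted to the $m$-set is thus described by one intersection per layer and at most $sL$ further tasks. Since $\sum_\ell|S_\ell|\le22m$, the AM–GM inequality bounds the number of restrictions by
$$1+(eC_1/s)^{sL}(1+22C_1)^{sL}.$$
This is less than $2^{C_1L}$ if the integer $C_1$ is large enough. Fix such a $C_1$, and then choose $L_0$. □

The next lemma bounds what one interview can reveal. Consider a deterministic decision tree that asks one user distinct tasks $k_1,\dots,k_n$, where $n$ may depend on the answers. A *hit* is a pair $(\ell,i)$ with $z_\ell(k_i)=1$.

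Define the *frontier* $f_j$ as the least $f\in\{0,\dots,L\}$ such that:

1. $f=L$ or $q_{f+1}\ge4j$; and
2. the layers above $f$ have at most one hit in total among $k_1,\dots,k_j$.

The frontier starts at 0 and never decreases. The *state* at time $j$ consists of $f_j$, the complete patterns $z_0,\dots,z_{f_j}$, and the position of the hit above the frontier, if there is one. It does not include the layer of that hit. The state determines the answers so far, all earlier states, and the next question.

The *final record* is the state at time $n$ together with the layer of the remaining hit. The users with a given final record form a product set $\prod_\ell E_\ell$. Here $E_\ell$ is a single pattern for $\ell\le f_n$, and it prescribes the values on $k_1,\dots,k_n$ for $\ell>f_n$. Let
$$M_{\ell k}=\mathbb E_{Q_\ell}[\varphi_{\ell k}\mid E_\ell].$$

**LEMMA 10.** *For $L\ge L_0$, every such tree satisfies*
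$$\mathbb E_Q\Big[\frac1{K_0}\sum_{\ell=1}^L\sum_kM_{\ell k}^2\Big]\le113\,\mathbb E_Q[n].$$

*Proof.* Both sides vanish for the empty tree, so assume $n\ge1$.

*Step 1: advancing the frontier is expensive.* For $j<n$, consider unordered pairs of distinct hits among $k_1,\dots,k_{j+1}$. Require both to lie above $f_j$, and at least one to be at position $j+1$. Let $D_j$ be the sum of $\min\{q_\ell,q_{\ell'}\}$ over these pairs, where $\ell$ and $\ell'$ are their layers.

If the frontier moves to $f$ at time $j+1$, then $f-1$ violates condition 1 or 2. So either $q_f<4(j+1)$ or $q_f\le D_j$. Applying this to the last move gives
$$\sum_{\ell=1}^{f_n}q_\ell\le8n+2\sum_{j<n}D_j.\tag{3}$$

We claim that $D_j$ has conditional mean at most 24 given the state at time $j$. This is trivial if $f_j=L$. Otherwise write $f=f_j$ and $\beta=\sum_{\ell>f}1/q_\ell\le1$. Condition 1 gives $j\beta\le1/2$. Also,
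$$W:=\sum_{\ell,\ell'>f}\frac{\min\{q_\ell,q_{\ell'}\}}{q_\ell q_{\ell'}}\le\frac1{q_{f+1}}\sum_{i\ge1}(2i-1)2^{1-i}\le6\beta.$$

The state fixes the lower layers and the tasks $k_1,\dots,k_{j+1}$. It conditions the upper layers on one of two events.

- *No hit so far.* This event has probability at least $1-j\beta\ge1/2$. Both hits of a pair must be new, so the conditional mean of $D_j$ is at most $2W\le12$.
- *Exactly one hit, at a given position $i$.* By pairwise independence and a union bound, this event has probability at least $\beta(1-j\beta)\ge\beta/2$. Pairs with one old and one new hit contribute at most $W$ to the expectation of $D_j$ on the event. Pairs of new hits contribute at most $\beta W$. Indeed, two new hits and the old one involve three independent bits, because no layer holds more than two of them. The conditional mean is at most $(1+\beta)W/(\beta/2)\le24$.

The event $j<n$ is determined by the state. So (3) gives
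$$\mathbb E_Q\sum_{\ell=1}^{f_n}q_\ell\le56\,\mathbb E_Qn.\tag{4}$$

*Step 2: layers up to the frontier.* Here $M_{\ell k}=\varphi_{\ell k}$. Let $\bar z_\ell$ be the fraction of ones in $z_\ell$. Then
$$\frac1{K_0}\sum_k\varphi_{\ell k}^2\le q_\ell^2\bar z_\ell+4\le2q_\ell+q_\ell^2|\bar z_\ell-\alpha_\ell|.$$
By pairwise independence, the last term has mean at most $q_\ell^2K_0^{-1/2}\le1/q$. By (4), these layers contribute at most $112\,\mathbb E_Qn+L/q$.

*Step 3: layers above the frontier.* The event $E_\ell$ prescribes at most one hit among $n\le q_\ell/4$ tasks. Pairwise independence gives $Q_\ell(E_\ell)\ge1/(2q_\ell)$. The functions $\varphi_{\ell k}$ are orthogonal, with squared norm at most $2q_\ell$. By Bessel's inequality,
$$\sum_kM_{\ell k}^2\le\frac{2q_\ell}{Q_\ell(E_\ell)}\le4q_\ell^2.$$
These layers contribute at most $4L/q^6$. Since $L/q+4L/q^6\le1\le n$, the lemma follows. □

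**Proof of Theorem 2.** We use Assouad's method. Suppose the crowds are indexed by their truth vectors $\sigma\in\{\pm1\}^K$, and let $\sigma$ be uniform. It is enough to treat deterministic strategies that never repeat a question to the same user.

Let $\kappa_k(\sigma)$ be the Kullback–Leibler divergence between the laws of the transcript under $\sigma$ and under $\sigma$ with bit $k$ flipped. Let $\bar\kappa$ be its average over $k$ and $\sigma$. By Pinsker's and Jensen's inequalities, the average fraction of wrong labels is at least $\frac12(1-\sqrt{\bar\kappa/2})$. So it suffices to show that $\bar\kappa\le1/2$.

Set
$$L=\big\lfloor\min\{r/C_1,\ \tfrac1{13}\log_2(1/d)\}\big\rfloor.$$
If $L<L_0$, then $\min\{r,\ln(1/d)\}$ is bounded by an absolute constant. Take $K=r$ and $H=\{0,1\}^r$, with independent answers of means $1/2+\sigma_kd$. Each answer to task $k$ adds at most $16d^2$ to $\kappa_k$. Hence $\bar\kappa\le16d^2B/r$, which is at most $1/2$ for small $c_0$.

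*The crowds.* Now let $L\ge L_0$. Take $G=\lfloor r/(C_1L)\rfloor$ disjoint blocks of $K_0$ tasks, each with an independent copy of the construction. VC dimension adds over blocks, so it is at most $r$. Since $d\le q^{-13}$, we have $K=GK_0\le r/d$.

As $|\varphi_{\ell k}|\le q_\ell$, the density (1) differs from 1 by at most $\theta K_0q^2\le1/(8L)$. It is therefore a valid density. For one user and one block, the density of $P_\sigma$ with respect to $Q$ lies in $[1/2,2]$.

By pairwise independence under $Q_\ell$, the mean of $z_\ell(k)$ becomes $\alpha_\ell+\theta\sigma_k$. Thus
$$1-\mu_k=\frac12\prod_{\ell=1}^L\Big(1-\frac{\theta\sigma_k}{1-\alpha_\ell}\Big).$$
The product is at most $1-L\theta/2$ when $\sigma_k=1$, and at least $1+L\theta$ when $\sigma_k=-1$. Hence $\sigma_k(\mu_k-1/2)\ge d$ for every task.

*The divergence.* At most $B$ users are questioned, and we may draw them in advance. Add to the transcript the final record of every user in every block, formed from the questions she received in that block. This can only increase the divergence.

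Each value of the enlarged transcript corresponds to a product set over users, blocks and layers. Indeed, any patterns in that product give the same answers to the recorded questions, and so produce the same run and the same records.

Flipping $\sigma_k$ therefore multiplies the probability of an enlarged transcript by $\prod_{u,\ell}(1+\zeta_{u\ell})$. The product runs over users $u$ and layers $\ell\ge1$ in the block of $k$, and
$$\zeta_{u\ell}=\frac{-2\theta\sigma_kM^u_{\ell k}}{1+\theta\sum_{k'}\sigma_{k'}M^u_{\ell k'}},\qquad|\zeta_{u\ell}|\le4\theta|M^u_{\ell k}|\le\tfrac12.$$
Each $1+\zeta_{u\ell}$ is itself a likelihood ratio, namely the one for changing only layer $\ell$ of user $u$ in this block. So $\mathbb E_\sigma\zeta_{u\ell}=0$. Using $-\ln(1+\zeta)\le-\zeta+\zeta^2$ for $|\zeta|\le1/2$, we obtain
$$\kappa_k(\sigma)\le16\theta^2\sum_{u,\ell}\mathbb E_\sigma(M^u_{\ell k})^2.\tag{5}$$

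Fix one user and one block, and condition on all other patterns. The questions she receives in that block then form a decision tree. Apply Lemma 10, and change measure between $Q$ and $P_\sigma$ on both sides. This gives the same inequality under $P_\sigma$, with 452 in place of 113. The numbers of questions sum to at most $B$ over users and blocks. Averaging (5) over the $GK_0$ tasks yields
$$\bar\kappa\le\frac{16\cdot452\,\theta^2B}{G}=O\Big(\frac{d^2B}{rL}\Big).$$
Since $L=\Theta(\min\{r,\ln(1/d)\})$, this is at most $1/2$ for small $c_0$. □

**Proof of Corollary 3.** (a) The upper bound is Theorem 1. For the lower bound, set $d^2=c'r\psi(r,B)/B$ with $c'=\min\{c_0/4,\,1/(16e)\}$. Since $\ln x\le\sqrt x$, we have $d^2\le\frac1{16}(eB/r)^{-1/2}$. Thus $d\le1/4$ and $\min\{r,\ln(1/d)\}\ge\psi(r,B)/4$, so Theorem 2 applies. Thresholding any estimate gives at least $K/4$ expected errors on some crowd with $d_{\min}\ge d$. Its mean squared error on that crowd is at least $d^2/4$.

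(b) The lower bound is Theorem 2. For the upper bound, let $\rho=\min\{r,\ln(1/d)\}$ and $B=Ar\rho/d^2$, with $A\ge1$ chosen so that $B$ is an integer. Then $\psi(r,B)\le(4+\ln A)\rho$. Theorem 1 gives $\mathbb E[\Delta(B)]\le CK(4+\ln A)/A$. This is at most $\varepsilon K$ once $A$ is large enough in terms of $\varepsilon$. □

**Proof of Theorem 4.** The first part is Lemma 8 with $\tau=r$. For the converse, use the given interview and its cost bound $c$ in Algorithm 2. The proof of Theorem 1 gives mean squared error $O(c(1+v)/B)$ for every class. Take $B$ so large that $\psi(r,B)=r$, and compare with Corollary 3(a). □

## 7. REFERENCES

[1] P. Awasthi, A. Blum, N. Haghtalab, and Y. Mansour. Efficient PAC learning from the crowd. *COLT*, 2017.

[2] M.-F. Balcan, S. Hanneke, and J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

[3] J. Chipperfield and D. Steel. Design and estimation for split questionnaire surveys. *Journal of Official Statistics*, 25, 2009.

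[4] C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

[5] M. Croci, K. E. Willcox, and S. J. Wright. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831, 2023.

[6] S. Ertekin, H. Hirsh, and C. Rudin. Learning to predict the wisdom of crowds. arXiv:1204.3611, 2012.

[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[8] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

[9] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33, 1945.

[10] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13, 2012.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

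[12] S. Heinecke and L. Reyzin. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019.

[13] D. Karger, S. Oh, and D. Shah. Iterative learning for reliable crowdsourcing systems. *NIPS*, 2011.

[14] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[15] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.

[16] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[18] C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. *NeurIPS*, 2019.

[19] L. Tran-Thanh, M. Venanzi, A. Rogers, and N. R. Jennings. Efficient budget allocation with accuracy guarantees for crowdsourcing classification tasks. *AAMAS*, 2013.

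[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
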